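\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{exmpl}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tbb}{\mathbb{T}}
\newcommand{\Rt}{\widetilde{R}}
\newcommand{\Rh}{\widehat{R}}
\DeclareMathOperator{\key}{key}

\begin{document}

\title{Exact Uniprocessor Analysis of EDF-Like Scheduling for Dynamic Self-Suspending Real-Time Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For sporadic real-time tasks with dynamic self-suspension, the known uniprocessor schedulability tests are only sufficient. This includes the tests by G\"unzel, Chen and Chen for preemptive EDF-Like (EL) scheduling, which covers Earliest-Deadline-First (EDF), First-In-First-Out (FIFO) and Task-Level Fixed-Priority (TFP) scheduling. In this work we give a necessary and sufficient test for the same setting. It applies to all EL algorithms, to arbitrary deadlines and to continuous time, provided that the parameters are rational.

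The test rests on a description of the worst-case suspension behavior. For $N$ jobs with given release times and priorities, this description yields all worst-case finishing times with $O(N^2)$ arithmetic operations. For sporadic tasks the test needs polynomial space, and it takes pseudo-polynomial time for a fixed number of tasks with integer parameters. We also show that the schedulability problem is PSPACE-complete, even with implicit deadlines, both under EDF and under Rate-Monotonic scheduling.
\end{abstract}

\section{Introduction}

A real-time system is temporally correct if each job of its recurrent tasks completes by its deadline, and a \emph{schedulability test} checks this property before the system runs. A \emph{sufficient} test may reject correct systems, whereas an \emph{exact} test does not. For ordinary sporadic tasks on one processor, exact tests follow from the knowledge of a worst-case scenario~\cite{LL73,JP86}. That scenario is no longer the worst if jobs may \emph{suspend themselves}, for example to wait for an accelerator. Several attempts to adapt it turned out to be unsound~\cite{review}.

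Two models of self-suspension are common. The \emph{segmented} model prescribes the sequence of execution and suspension segments of a job. The \emph{dynamic} model bounds only the total execution time and the total suspension time. This work treats the dynamic model under preemptive uniprocessor scheduling.

For Task-Level Fixed-Priority (TFP) scheduling, Chen et al.~\cite{CNH16} unified the analyses that treat suspension as execution, as jitter or as blocking. G\"unzel et al.\ extended this framework to arbitrary deadlines~\cite{GUC21} and tightened the jitter term~\cite{GBC24}. These tests are sufficient. An exact analysis is available for the special case of synchronous periodic tasks with harmonic periods~\cite{harmonic}.

For Earliest-Deadline-First (EDF) scheduling, an early test by Devi was refuted in~\cite{GC20}. Sufficient tests were then given by G\"unzel et al.~\cite{GBC20} and Aromolo et al.~\cite{ABN22}, followed by the requirement-based analysis~\cite{GABC25}, which extends the analysis interval repeatedly.

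Both policies belong to the class of \emph{EDF-Like} (EL) algorithms. Our starting point is the work of G\"unzel, Chen and Chen~\cite{EL21} (see also~\cite{EL22}). Its main results, Theorems~23 and~26, are two incomparable sufficient tests for EL scheduling with arbitrary deadlines. Wang et al.~\cite{Wang25} later proposed a jitter-based and a blocking-based test, the second of which was refuted by Frichert et al.~\cite{Frichert26}.

To our knowledge, no exact test for dynamic self-suspending sporadic tasks in continuous time has been known, even for EDF or TFP. The complexity lower bounds that we know for this model are those inherited from tasks without suspension~\cite{EY15,EY17}. For the segmented model, TFP analysis is strongly coNP-hard~\cite{Chen16,MEY16}.

\noindent\textbf{\underline{Contributions}:}
\begin{itemize}
\item In Section~\ref{sec:worst}, we determine the worst-case suspension behavior for given release times and job priorities. This gives a formula for the worst-case finishing time of each job (Theorem~\ref{thm:jobs}).
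\item In Section~\ref{sec:test}, we derive an exact test for EL scheduling of arbitrary-deadline sporadic tasks with rational parameters (Theorem~\ref{thm:main}). It accepts every such task set that any sound test accepts. For schedulable task sets it also returns the exact worst-case response times. Its running time is exponential in the number of tasks.
\item In Section~\ref{sec:hard}, we prove that the problem is PSPACE-complete for implicit deadlines, under EDF as well as under Rate-Monotonic (RM) scheduling (Theorem~\ref{thm:hard}). Without suspension, the EDF case only requires checking that the utilization is at most one~\cite{LL73}.
\end{itemize}

\section{System Model}\label{sec:model}

We adopt the model of~\cite{EL21}. A set $\Tbb=\{\tau_1,\dots,\tau_n\}$ of sporadic tasks runs on one processor in continuous time. Task $\tau_i=(C_i,S_i,D_i,T_i)$ has worst-case execution time (WCET) $C_i>0$, suspension bound $S_i\ge0$, relative deadline $D_i>0$ and minimum inter-arrival time $T_i>0$. (A task with $C_i=0$ interacts with no other task.) Deadlines are \emph{implicit} if $D_i=T_i$ for all $i$, \emph{constrained} if $D_i\le T_i$ for all $i$, and \emph{arbitrary} in general. The utilization is $\sum_iC_i/T_i$.

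A job is \emph{active} from its release until it finishes. The jobs of a task are processed in release order, and the oldest active one is \emph{current}. A current job is either \emph{suspended} or \emph{ready}. A job of $\tau_i$ executes for at most $C_i$ time units and is suspended during finitely many half-open intervals of total length at most $S_i$. It finishes when its last execution or suspension segment ends. In particular, a job that has used up both bounds is finished.

At each time, the processor executes the ready job of highest priority. Under EL scheduling, each task has a \emph{relative priority point} $\Pi_i$. A job released at $r$ has the priority point $r+\Pi_i$, and a smaller priority point means a higher priority. Jobs with equal priority points are put in an arbitrary order, which does not change over time.

EDF is the case $\Pi_i=D_i$, and FIFO is the case $\Pi_i=0$. For $\Pi_i=\sum_{l\le i}D_l$, active jobs are ranked by task index up to the first deadline miss. Hence TFP schedulability is a special case as well~\cite[Prop.~3]{EL21}. RM is the TFP order by increasing $T_i$.

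The \emph{worst-case response time} $R_k$ is the supremum of the time from release to finish over all jobs of $\tau_k$ in all schedules. The set $\Tbb$ is \emph{schedulable} if $R_k\le D_k$ for all $k$.

Whether a job is still active at time $t$ depends neither on jobs of lower priority nor on jobs released after $t$. It therefore suffices to study finitely many jobs.

\begin{defn}[Job List]
A \emph{job list} is a sequence $J_1,\dots,J_N$ of jobs with admissible release times $r_j\in\mathbb{R}$, sorted from highest to lowest priority. We write $d_j$ for the absolute deadline of $J_j$, and $c_j$ and $s_j$ for the WCET and the suspension bound of its task. The \emph{predecessor} $J_p$ of $J_j$ is the previous job of the same task, so $p<j$. In a given schedule, $f_j$ is the finishing time of $J_j$, and $e_j=\max\{r_j,f_p\}$ is the time at which $J_j$ becomes current. Without a predecessor, $e_j=r_j$.
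\end{defn}

\section{Worst-Case Suspension Behavior}\label{sec:worst}

In this section we fix a job list, so that only the execution and suspension behavior of the jobs is unknown. In Section~\ref{sec:free} we show that one schedule postpones the largest amount of work at all times and at all priority levels simultaneously. In Section~\ref{sec:fixed} we derive the worst-case finishing times from it. The arguments hold for any fixed order of job priorities in which each job comes after its predecessor.

\subsection{Examination of Free Time}\label{sec:free}

\begin{defn}[Free Time]
For $t\le f_j$, let $X_j(t)$ be the execution that $J_j$ has received before $t$. For $t>f_j$, let $X_j(t)=c_j$, even if the job has executed less. The \emph{free time} at level $j\in\{0,\dots,N\}$ is
\[
F_j(t)=t-\textstyle\sum_{h\le j}X_h(t).
\]
\end{defn}

The following property is immediate.
\begin{itemize}
\item[(F)] For $t\le t'$, the difference $F_j(t')-F_j(t)$ is at most the time in $[t,t')$ during which none of $J_1,\dots,J_j$ executes. Equality holds if these jobs execute for their full WCETs.
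\end{itemize}

We compare $F_j$ with quantities that depend only on the list.

\begin{defn}[Thresholds]
For $j=1,\dots,N$, define recursively
\begin{align}
\theta_j&=s_j+\max\{G_{0,j-1}(r_j),\,G_{p,j-1}(\theta_p)\},\label{eq:theta}\\
g_j(y)&=\min\{y,\max\{y-c_j,\theta_j\}\}.\label{eq:g}
\end{align}
Here $G_{h,j}=g_j\circ\dots\circ g_{h+1}$, and $G_{j,j}$ is the identity. The job $J_p$ is the predecessor of $J_j$. If there is none, the second term in~\eqref{eq:theta} is omitted.
\end{defn}

The function $g_j$ is nondecreasing. It equals $y$ below $\theta_j$, is constant on $[\theta_j,\theta_j+c_j]$, and equals $y-c_j$ above this interval.

\begin{lem}\label{lem:upper}
In every schedule of the list, the following holds for all $j$.
\begin{enumerate}
\item[(a)] $F_j(t)\le\theta_j$ for all $t\le f_j$. If equality holds for some $t\in[e_j,f_j]$, then $J_j$ has been suspended for $s_j$ time units before $t$.
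\item[(b)] $F_j(t)\le g_j(F_{j-1}(t))$ for all $t$.
\end{enumerate}
\end{lem}

\begin{proof}
We use induction on $j$. By (b) for smaller indices and by monotonicity, $F_{j-1}(t)\le G_{h,j-1}(F_h(t))$ for $0\le h<j$. For $t\le r_j$, the choice $h=0$ gives $F_{j-1}(t)\le G_{0,j-1}(r_j)$. For $t\le f_p$, the choice $h=p$ and (a) for $p$ give $F_{j-1}(t)\le G_{p,j-1}(\theta_p)$. Hence
\[
F_j(t)\le F_{j-1}(t)\le\theta_j-s_j\qquad\text{for all }t\le e_j.
\]
During $[e_j,f_j)$, the job $J_j$ is suspended whenever none of $J_1,\dots,J_j$ executes. For $t\in[e_j,f_j]$, property (F) thus bounds $F_j(t)$ by $\theta_j-s_j$ plus the suspension time of $J_j$ before $t$. This proves (a).

For $t\le f_j$ we obtain $F_j(t)\le\min\{F_{j-1}(t),\theta_j\}$. For $t>f_j$ we have $F_j(t)=F_{j-1}(t)-c_j$. Both values are at most $g_j(F_{j-1}(t))$, which proves (b).
\end{proof}

\begin{defn}[Lazy Schedule]
The \emph{lazy schedule} is constructed for $j=1,\dots,N$ in turn. Consider the time from $e_j$ on during which none of $J_1,\dots,J_{j-1}$ executes. The job $J_j$ is suspended during the first $s_j$ units of this time, executes during the next $c_j$ units, and then finishes. At all other times in $[e_j,f_j)$ it is ready and waits.
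\end{defn}

This is a valid schedule, since a ready job waits only while a job of higher priority executes. A lazy job that has begun to execute never suspends again. Jobs that suspend just when they would get the processor are familiar from counterexamples~\cite{review}. The next lemma shows that this behavior attains the bounds of Lemma~\ref{lem:upper} for all jobs at once.

\begin{lem}\label{lem:lazy}
In the lazy schedule, $F_j=g_j\circ F_{j-1}$ for all $j$. Moreover, $F_j(t)=\theta_j$ from the time at which $J_j$ begins to execute up to and including $f_j$.
\end{lem}

\begin{proof}
By (F), all $F_h$ are continuous and nondecreasing. By induction, $F_{j-1}(r_j)=G_{0,j-1}(r_j)$ and $F_{j-1}(f_p)=G_{p,j-1}(\theta_p)$. Therefore $F_{j-1}(e_j)=\theta_j-s_j$. It follows that $J_j$ executes exactly while $F_{j-1}$ rises from $\theta_j$ to $\theta_j+c_j$. This gives both claims.
\end{proof}

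\subsection{Fixed Release Times}\label{sec:fixed}

The \emph{schedule switched at $z$} follows the lazy schedule before time $z$. From $z$ on no job is suspended, and all jobs execute for their full WCETs. The \emph{critical schedule} of $J_j$ is the schedule switched at the time at which $J_j$ begins to execute in the lazy schedule. After the switch, classical time-demand analysis~\cite{JP86} applies.

\begin{lem}\label{lem:busy}
Let $J_j$ be active at $z$ in the schedule switched at $z$. Let $\Omega(t)$ be the work, not executed before $z$, of those jobs among $J_1,\dots,J_j$ that are released before $t$. Then $\Omega(t)>t-z$ for $z<t<f_j$, and $\Omega(f_j)=f_j-z$.
\end{lem}

\begin{proof}
From $z$ on, each active job is ready or has a ready job of higher priority in its own task. So the processor executes $J_1,\dots,J_j$ throughout $[z,f_j)$. Since $J_j$ has work left at each $t<f_j$, the inequality follows. The job $J_j$ executes immediately before $f_j$, when no job of higher priority can be active. This gives the equality.
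\end{proof}

\begin{thm}[Exact Finishing Time]\label{thm:jobs}
Let $A_j(t)$ be the sum of all $c_h$ with $h<j$ and $r_h<t$. The largest finishing time of $J_j$ over all schedules of the list is
\begin{equation}\label{eq:phi}
\phi_j=\min\{t\in\mathbb{R}:\ \theta_j+c_j+A_j(t)\le t\}.
\end{equation}
It is attained in the critical schedule of $J_j$, and it satisfies $\phi_j=\theta_j+c_j+A_j(\phi_j)$. All values $\phi_1,\dots,\phi_N$ can be computed with $O(N^2)$ arithmetic operations.
\end{thm}

\begin{proof}
Consider any schedule, and let $t\le f_j$ satisfy the inequality in~\eqref{eq:phi}. By Lemma~\ref{lem:upper}(a),
\[
t=F_j(t)+X_j(t)+\sum_{h<j}X_h(t)\le\theta_j+c_j+A_j(t)\le t.
\]
Hence $X_j(t)=c_j>0$ and $F_j(t)=\theta_j$. So $t>e_j$, and $J_j$ has used up both of its bounds before $t$. This means $t=f_j$. Consequently, every element of the set in~\eqref{eq:phi} is at least $f_j$, in every schedule.

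In the critical schedule, $F_j$ equals $\theta_j$ at the switching time $z$ by Lemma~\ref{lem:lazy}. Thus $J_1,\dots,J_j$ have received $z-\theta_j$ units of execution before $z$. Lemma~\ref{lem:busy} gives $f_j-z=c_j+A_j(f_j)-(z-\theta_j)$. So this $f_j$ satisfies the inequality in~\eqref{eq:phi} with equality, and it is the minimum.

Each $\theta_j$ takes $O(N)$ operations. Each $\phi_j$ takes one pass through the sorted release times.
\end{proof}

\begin{exmpl}
Take three jobs of different tasks with $(r_j,c_j,s_j)=(0,2,1)$, $(0,2,4)$, $(5,1,0)$. The thresholds are $1$, $4$ and $3$. The lazy schedule executes $J_1$ in $[1,3)$, $J_3$ in $[5,6)$ and $J_2$ in $[6,8)$. In the critical schedule of $J_3$, the job $J_2$ resumes at time $5$, and $J_3$ finishes at $\phi_3=3+1+4=8$.
\end{exmpl}

In particular, executions shorter than the WCET are never needed for the worst case. This agrees with the weak sustainability result of Cerqueira et al.~\cite{CNB18}.

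Theorem~\ref{thm:jobs} already decides schedulability for synchronous periodic tasks with constrained deadlines and ties broken by task index. It suffices to apply it to the jobs of one hyperperiod, because no job is left over if they all meet their deadlines. For EDF and TFP, the worst case simplifies further.

\begin{cor}[EDF]\label{cor:edf}
For a job list under EDF, the following are equivalent: (a)~all schedules meet all deadlines; (b)~the lazy schedule meets all deadlines; (c)~$\theta_j+\sum_{h\le j}c_h\le d_j$ for all $j$.
\end{cor}

\begin{proof}
Clearly (a) implies (b). Under (b), the jobs $J_1,\dots,J_j$ finish by $d_j$ in the lazy schedule. Hence $d_j-\sum_{h\le j}c_h=F_j(d_j)\ge F_j(f_j)=\theta_j$, which is (c). Under (c), Equation~\eqref{eq:phi} gives $\phi_j\le d_j$.
\end{proof}

We will use the following observation several times.
\begin{itemize}
\item[(M)] For a fixed order of the jobs, $\theta_j$ is obtained from the release times by taking minima and maxima and by adding the constants $s_h$ and $-c_h$. In particular, it is nondecreasing in each release time.
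\end{itemize}

\begin{cor}[TFP]
Under TFP, $R_k$ does not change if we admit only job lists in which consecutive releases of each task $\tau_i$ are exactly $T_i$ apart, with arbitrary offsets.
\end{cor}

\begin{proof}
Let $J_N$ belong to $\tau_k$. The jobs of $\tau_k$ are consecutive in the list. For them, \eqref{eq:theta} reads $\theta_j=s_j+\max\{F_{j-1}(r_j),\theta_{j-1}\}$ in terms of the lazy schedule, without the second term for the first job. So $\theta_N$ depends only on the lazy schedule before $r_N$.

Move the releases at or after $r_N$ as early as possible, but not before $r_N$. This preserves $\theta_N$. Then keep the last release of each task fixed and close all remaining gaps by moving releases later. The jobs moved in this step stay before $r_N$, and $\theta_N$ does not decrease by (M). Neither step decreases $A_N(t)$ for $t>r_N$. Since finishing times in critical schedules exceed $r_N$, the value $\phi_N$ does not decrease.
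\end{proof}

\begin{rem}\label{rem:robust}
Two conventions of our model have no influence on $R_k$. To see this, note that $t-A_N(t)$ is upper semicontinuous. So if $t_\delta-A_N(t_\delta)\ge\theta_N+c_N-o(1)$ as $\delta\to0$, then $\liminf t_\delta\ge\phi_N$.

First, any particular tie-breaking rule gives the same $R_k$. Replacing each $r_j$ by $r_j+j\delta$ keeps the list admissible, preserves its order and removes all ties. By (M), we may take for $t_\delta$ the new value of $\phi_N$ minus $N\delta$.

Second, we may require some execution immediately before each suspension. Let each lazy job execute briefly at these points, for at most $\delta$ in total. Then $F_j(f_j)=F_{j-1}(e_j)+s_j$ still holds, and the formula of Lemma~\ref{lem:lazy} holds up to $\delta$ with this value in place of $\theta_j$. By induction on $j$, these values converge to $\theta_j$. We switch when $J_N$ is current and has used up its suspension, and take its finishing time for $t_\delta$.
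\end{rem}

\section{Exact Schedulability Test for EL Scheduling Algorithms}\label{sec:test}

We now turn to sporadic tasks. Let all $C_i,S_i,D_i,T_i,\Pi_i$ be rational. After scaling time, we assume that they are integers. Release times and segment lengths remain real. To maximize~\eqref{eq:phi} over all job lists, we have to answer two questions.
\begin{itemize}
\item \textbf{Question 1:} Which release times have to be considered? Section~\ref{sec:int} shows that integers suffice.
\item \textbf{Question 2:} How can lists of unbounded length be covered? Section~\ref{sec:conf} summarizes the past of a lazy schedule in a small configuration.
\end{itemize}

\subsection{Variable Release Times}\label{sec:int}

Rounding all events relative to a common threshold is known as digitization~\cite{HMP92}. It cannot be applied to a schedule directly, because rounding the endpoints of many segments need not preserve their total length. Theorem~\ref{thm:jobs} allows us to round the formula instead.

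\begin{lem}\label{lem:int}
For every job list there is a list with the same jobs in the same order and with integer release times $r_j'$ such that $\phi_N'-r_N'\ge\phi_N-r_N$.
\end{lem}

\begin{proof}
Let $\psi(y)=\lfloor y-\theta_N\rfloor$ and $r_j'=\psi(r_j)$. The map $\psi$ is nondecreasing and commutes with the addition of integers. So it preserves the minimum inter-arrival times and the weak order of the priority points. We break new ties according to the old order.

By (M), the new thresholds are $\theta_j'=\psi(\theta_j)$, and thus $\theta_N'=0$. Hence $\phi_N'=c_N+A_N'(\phi_N')$ is an integer. For an integer $t$, we have $r_h'<t$ if and only if $r_h<t+\theta_N$. Therefore $A_N'(\phi_N')=A_N(\phi_N'+\theta_N)$. It follows that $\phi_N'+\theta_N$ satisfies the inequality in~\eqref{eq:phi} for the original list, so $\phi_N\le\phi_N'+\theta_N$. Together with $r_N\ge r_N'+\theta_N$, this proves the claim.
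\end{proof}

\subsection{Configurations of the Lazy Schedule}\label{sec:conf}

To represent ties, we give each job a \emph{label} in $\{0,\dots,n\}$. Jobs are ordered lexicographically by priority point, label and task index. At most $n$ jobs share a priority point, so the labels $0,\dots,n-1$ already express every way of breaking ties.

The \emph{head} of a task at time $z$ is its first job that is not finished by $z$. It need not be released yet. Later jobs have no influence on the schedule before they become heads, so we do not record them even if they are active.

\begin{defn}[Configuration]
Consider the lazy schedule of a labeled list with integer releases. Its \emph{configuration} at an integer time $z$ is $\sigma=(x_i,w_i,\lambda_i)_{i=1}^n$. Here $x_i=\min\{r-z,T_i\}$ for the release time $r$ of the head of $\tau_i$. The value $w_i$ is the remaining execution plus suspension time of the head, and $\lambda_i$ is its label. A task without a head has the entry $(T_i,C_i+S_i,0)$.
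\end{defn}

For an integer $q\ge0$, let
\[
\key_i(q)=(x_i+qT_i+\Pi_i,\ \lambda_i,\ i).
\]
Keys are compared lexicographically. A configuration is \emph{initial} if $x_i=T_i$ and $w_i=C_i+S_i$ for all $i$. The \emph{successors} of a configuration are the possible results of the following steps.
\begin{enumerate}
\item Go through the tasks with $x_i\le0$ by increasing $\key_i(0)$, and decrease each $w_i$ by one. Stop after the first task whose $w_i$ was at most $C_i$ before the decrease.
\item Decrease each $x_i$ by one. If $x_i=T_i$, this may be skipped.
\item If $w_i=0$, then set $w_i=C_i+S_i$, choose any label, and replace $x_i$ by any integer in $[x_i+T_i,T_i]$.
\end{enumerate}
A configuration is \emph{reachable} if a path of successors leads to it from an initial configuration.

\begin{lem}\label{lem:reach}
Every configuration of a lazy schedule with integer releases is reachable. Conversely, every reachable $\sigma$ is the configuration of such a schedule at some time $z$, where the last job of each $\tau_i$ is its head and is released at $z+x_i$.
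\end{lem}

\begin{proof}
With integer data, the lazy schedule changes only at integer times. Step~1 describes one unit slot of it: in priority order, the current jobs suspend until one is reached that has no suspension time left, and that job executes. Step~2 updates $\min\{r-z,T_i\}$. Step~3 replaces a finished head by a job released at least $T_i$ after it. Long before the first release, the configuration is initial. This proves the first claim.

For the converse, let a path start at time $0$. Release each head on the path at $z'+x_i$, where $z'$ is the last time at which it is a head on the path and $x_i$ is its entry then. Step~3 makes these releases admissible. By the description above, the path follows their lazy schedule.
\end{proof}

Let $\sigma$ be a configuration with $x_k\le0$. Let $\eta_i(t)$ be the number of integers $q\ge0$ with $x_i+qT_i<t$ and $\key_i(q)\le\key_k(0)$. With $y^+=\max\{y,0\}$, we define
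\begin{align}
W_k(\sigma,t)&=\sum_{i=1}^n\bigl(\eta_i(t)\,C_i-(C_i-w_i)^+\bigr)^+,\\
\Rh_k(\sigma)&=\min\{t\in\mathbb{Z}_{\ge1}:W_k(\sigma,t)\le t\}-x_k.\label{eq:Rh}
\end{align}
The term $(C_i-w_i)^+$ is the execution that the head of $\tau_i$ has already received. The minimum exists because each $\eta_i$ is bounded.

\begin{thm}[Exact Schedulability Test]\label{thm:main}
Let $\Tbb$ be an arbitrary-deadline task set under EL scheduling, with integer task parameters and relative priority points. Then, in continuous time,
\begin{equation}\label{eq:main}
R_k=\sup\{\Rh_k(\sigma):\ \sigma\text{ reachable},\ x_k\le0\}.
\end{equation}
Hence $\Tbb$ is schedulable if and only if $\Rh_k(\sigma)\le D_k$ for all reachable $\sigma$ and all $k$ with $x_k\le0$.

Algorithm~\ref{alg} decides this with $(n+1)^{O(n)}\Lambda^{2n+1}$ arithmetic operations, where $\Lambda=\max_i\max\{C_i+S_i,D_i+T_i\}$. The condition can also be decided in space polynomial in the binary input length.
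\end{thm}

\begin{algorithm}[t]
\small
\caption{Exact schedulability test.}\label{alg}
\begin{algorithmic}[1]
\item[] \textbf{Input:} $\Tbb$ and $(\Pi_1,\dots,\Pi_n)$, all integers
\item[] \textbf{Output:} ``unschedulable'', or the exact values $R_k\le D_k$
\State Set all $R_k:=0$. Mark and enqueue the initial configurations.
\While{the queue is not empty}
\State Remove a configuration from the queue.
\For{each of its unmarked successors $\sigma$}
\For{each $k$ with $x_k\le0$ in $\sigma$}
\If{$\Rh_k(\sigma)>D_k$} \Return ``unschedulable'' \EndIf
\State $R_k:=\max\{R_k,\Rh_k(\sigma)\}$
\EndFor
\State Mark and enqueue $\sigma$.
\EndFor
\EndWhile
\State \Return $R_1,\dots,R_n$
\end{algorithmic}
\end{algorithm}

\begin{proof}
\textbf{Lower bound on $R_k$.} Let $\sigma$ be reachable with $x_k\le0$, and take the list and the time $z$ from Lemma~\ref{lem:reach}. For each $i$ and each $q\ge1$ with $\key_i(q)\le\key_k(0)$, add a job of $\tau_i$ with release time $z+x_i+qT_i$ and label $\lambda_i$. These jobs are not current before $z$, so the lazy schedule before $z$ is unchanged. Switch at $z$ and apply Lemma~\ref{lem:busy} to the head of $\tau_k$. We have $\Omega(z+t)=W_k(\sigma,t)$ for $t>0$, and this value is an integer. So the head has response time $\Rh_k(\sigma)$.

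\textbf{Upper bound on $R_k$.} Consider a list whose last job $J_N$ belongs to $\tau_k$. By Theorem~\ref{thm:jobs} and Lemma~\ref{lem:int}, it suffices to treat integer releases and the critical schedule of $J_N$. Give $J_N$ the label $n$, and express the order of the other jobs by smaller labels. Let $\sigma$ be the configuration of the lazy schedule at the switching time $z$. It is reachable, and $x_k=r_N-z\le0$.

For $i\ne k$, the $q$-th job after the head of $\tau_i$ is released no earlier than $z+x_i+qT_i$, where $q=0$ is the head itself. Its priority point is at most that of $J_N$, and $\lambda_i<\lambda_k$. Hence $\key_i(q)\le\key_k(0)$, and $\eta_i(t)$ counts this job if it is released before $z+t$. The only unfinished job of $\tau_k$ is $J_N$, which is counted as well. Therefore $\Omega(z+t)\le W_k(\sigma,t)$. By Lemma~\ref{lem:busy}, $W_k(\sigma,t)>t$ for $0<t<f_N-z$. This gives $f_N-r_N\le\Rh_k(\sigma)$.

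\textbf{Complexity.} Say that $\sigma$ \emph{passes} if $\Rh_k(\sigma)\le D_k$ for all $k$ with $x_k\le0$. In this case $-D_i<x_i\le T_i$ for all $i$ by~\eqref{eq:Rh}. So at most $((n+1)\Lambda^2)^n$ configurations pass. At most one job finishes per slot, so each of them has at most $2^n(n+1)\Lambda$ successors. One check only needs $t\le D_k$ and takes $O(n^2\Lambda)$ operations. Each configuration is checked at most once, and the algorithm stops at the first failure. This gives the time bound.

Unschedulability can be confirmed nondeterministically by following a path of passing configurations to one that fails, storing only the present configuration. Savitch's theorem~\cite{Sav70} gives the space bound.
\end{proof}

Searching a graph of configurations is a standard approach for sporadic tasks in discrete time~\cite{BC07,BM12}. What Section~\ref{sec:worst} and Lemma~\ref{lem:int} add is that the search is exact in continuous time and never branches on execution or suspension behavior.

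\subsection{Dominance over the Fixed and Variable Analysis Window}

Being exact, Theorem~\ref{thm:main} dominates every sound test for its setting. We show that its advantage over the two tests of~\cite{EL21} is unbounded. For constrained deadlines, both of them require numbers $b_k\in[0,D_k)$ and $\Rt_k\le D_k$ such that, for all $k$,
\begin{equation}\label{eq:old}
\Rt_k\ge C_k+S_k+b_k+\sum_{i\ne k}\left\lceil\frac{\Gamma_k^i+\Rt_i-b_k}{T_i}\right\rceil^+C_i,
\end{equation}
where $\Gamma_k^i=\min\{D_k-C_i,\Pi_k-\Pi_i\}$.

\begin{prop}
For each integer $K\ge4$, both tests of~\cite{EL21} reject
\begin{enumerate}
\item[(a)] an EDF-schedulable set of two tasks with utilization $5/(2K)$, and
\item[(b)] an EL system of three tasks that stays schedulable when all $C_i$ and $S_i$ are multiplied by $K/4$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Let $\tau_1=(2,0,K,K)$ and $\tau_2=(1,K-3,K-1,2K)$. In~\eqref{eq:old}, $\Gamma_1^2=1$ gives $\Rt_1\ge3$, whether or not $b_1<1$. Then $\Gamma_2^1=-1$ gives $\Rt_2\ge K>D_2$, whether or not $b_2<2$.

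Up to a first deadline miss, a job of $\tau_1$ waits for at most one job of $\tau_2$, so it takes at most $3$ time units. A job of $\tau_2$ released at $r$ waits for at most one job of $\tau_1$. That job was released in $(r-K,r-1]$ and has run undisturbed, so it has at most one unit left at $r$. The response time is thus at most $K-1$, and no miss occurs.

(b) Let $\tau_1=(1,0,K,K)$, $\tau_2=(1,1,K,K)$ and $\tau_3=(K,0,K^5,K^5)$, with relative priority points $0$, $K^5$ and $K^5+K^3$. The term of $\tau_1$ in~\eqref{eq:old} gives $\Rt_3\ge b_3+(K^5-b_3)/K\ge K^4$. Since $\Gamma_2^3=-K^3$, it follows that $\Rt_2\ge2+C_3>D_2$.

In the scaled system, active jobs are ranked by task index as long as the response times stay within $K$, $K$ and $K^3$. Under this ranking, the jobs of $\tau_1$ and $\tau_2$ take at most $K/4$ and $3K/4$ time units. In a window of length $K^3$, a job of $\tau_3$ executes or waits for at most $K^2/4+(K^2+1)K/2<K^3$ time units. So these response times are never exceeded.
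\end{proof}

\section{Limitations of Exact Analysis}\label{sec:hard}

In this section we show that the space bound of Theorem~\ref{thm:main} matches the complexity of the problem.

\begin{thm}\label{thm:hard}
For dynamic self-suspending sporadic tasks with implicit deadlines and integer parameters in binary, uniprocessor schedulability is PSPACE-complete under EDF and under RM. Under EDF this holds even for utilization below $1/100$.
\end{thm}

Membership follows from Theorem~\ref{thm:main}. For hardness we use \emph{quantified subset sum}, which is PSPACE-complete~\cite{Tra06} (see also~\cite{FJ15}). Given positive integers $a_1,\dots,a_m,b$ and quantifiers $Q_i\in\{\forall,\exists\}$, it asks whether
\[
\Psi:\quad Q_my_m\cdots Q_1y_1\in\{0,1\}:\ \textstyle\sum_ia_iy_i=b
\]
is true. We may assume that all numbers are even and that $a_i<b$. To achieve this, add an innermost existential variable whose weight exceeds $\sum_ia_i$, add this weight to $b$, and double all numbers.

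We construct task sets that are unschedulable if and only if $\Psi$ is true. This suffices because PSPACE is closed under complement. All parameters are rationals computable in polynomial time, so they can be scaled to integers. The idea is that~\eqref{eq:g} acts as a minimum or as a maximum, depending on the suspension bound.

\subsection{Core Tasks}

Let $M=100mb\ge400$ and $\eps=1/((3m+5)M)$. Set $P_0=M$ and $\Delta_0=b$. For $1\le i\le m$, set
\[
P_i=2(M+1)^{i+1},\qquad\Delta_i=a_i(M+1)^i.
\]
All $P_i$ and $\Delta_i$ are even. For $i\ge1$ we have $\Delta_i\equiv a_i\pmod M$ and
\[
100\Delta_{i-1}\le P_{i-1}\le\Delta_i\le P_i/100.
\]
For $1\le l<i$, the number $P_l$ divides $P_i$ and $\Delta_i$. Moreover, $\sum_i1/P_i<1/300$. We write $\rho_i=1-\sum_{l\le i}1/P_l$.

The \emph{core tasks} $\tau_0,\dots,\tau_m$ have $C_i=1$ and $D_i=T_i\in[0.99P_i,P_i]$, where $T_i$ is chosen later. Their suspension bounds are $S_0=0$ and
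\[
S_i=\begin{cases}\rho_{i-1}\Delta_i&\text{if }Q_i=\forall,\\ \rho_{i-1}\Delta_i-1&\text{if }Q_i=\exists.\end{cases}
\]
The times $u_{i,q}=qP_i-\Delta_i$ with $q\in\mathbb{Z}$ are the \emph{nominal releases} of $\tau_i$. We define $H_{-1}(t)=t$. For $i\ge0$, let $u=u_{i,q}$ be the last nominal release at or before $t$, and define
\begin{multline}\label{eq:H}
H_i(t)=\min\bigl\{H_{i-1}(t),\\
\max\{H_{i-1}(t)-1,\,H_{i-1}(u)+S_i\}\bigr\}-q.
\end{multline}
Let $\kappa_i$ be $b/M$ plus the number of existential quantifiers among $Q_1,\dots,Q_i$, and let $\kappa=\kappa_m$.

\begin{lem}\label{lem:game}
If $\Psi$ is true, then $H_m(0)=-\kappa$. Otherwise, $H_m(0)\le-\kappa-1/M$.
\end{lem}

\begin{proof}
Write $H_i(t)=\rho_it-\kappa_i+h_i(t)$. For integers $t$, Equation~\eqref{eq:H} gives $H_0(t)=t-\lceil(t+b)/M\rceil$. So $h_0(t)=0$ if $M$ divides $t+b$, and $-1<h_0(t)\le-1/M$ otherwise.

Let $i\ge1$ and let $t$ be a multiple of $P_i$. Then $q=t/P_i$ and $u=t-\Delta_i$. Both $t$ and $u$ are integers, and they are multiples of $P_{i-1}$ if $i\ge2$. By induction, $h_{i-1}(t)$ and $h_{i-1}(u)$ lie in $(-1,0]$. Substituting $S_i$ into~\eqref{eq:H} gives
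\[
h_i(t)=\begin{cases}\min\{h_{i-1}(t),h_{i-1}(t-\Delta_i)\}&\text{if }Q_i=\forall,\\ \max\{h_{i-1}(t),h_{i-1}(t-\Delta_i)\}&\text{if }Q_i=\exists.\end{cases}
\]
Unfolding $h_m(0)$ leads to the values $h_0(-\sum_iy_i\Delta_i)$. Such a value is zero if and only if $M$ divides $b-\sum_ia_iy_i$. As $|b-\sum_ia_iy_i|<M$, this means $\sum_ia_iy_i=b$.
\end{proof}

We use the core tasks in two settings. In the \emph{RM setting}, they have the highest priorities, in index order. In the \emph{EDF setting}, there is one more task $\tau_*$, with $C_*=\eps$ and $D_*=T_*\ge2P_m$. Up to its first deadline miss, $\tau_*$ executes for at most $2\eps$ in any window of length $2P_m$.

\begin{lem}\label{lem:regular}
The following holds in the RM setting, and in the EDF setting up to the first deadline miss of $\tau_*$. Each job of a core task $\tau_i$ finishes within $P_i/4$ of its release, and simultaneously active core jobs are ranked by task index.
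\end{lem}

\begin{proof}
While the first claim holds, a job of $\tau_i$ that is active at $t$ has its deadline in $(t+0.74P_i,t+P_i]$. This implies the second claim.

Consider the earliest violation of the first claim, by a job of $\tau_i$ released at $r$. This job is current throughout $[r,r+P_i/4)$. In this interval it executes for at most $1$, is suspended for at most $P_i/100$, and waits for $\tau_*$ for at most $1$. For $l<i$, it waits only for jobs of $\tau_l$ released in $(r-P_l/4,r+P_i/4)$. There are at most $P_i/(2T_l)+1\le P_i/P_l$ of these. The total is at most $2+P_i/100+P_i/300<P_i/4$, a contradiction.
\end{proof}

We now link~\eqref{eq:H} to schedules. By adding releases in the far future, we assume that each task has infinitely many jobs. Suppose that the jobs of $\tau_i$ are numbered consecutively, starting from some $\nu_i\in\mathbb{Z}$. Let $Y_i(t)$ be $\nu_i$ plus the sum of $X(t)$ over these jobs, and let
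\[
V_i(t)=t-\textstyle\sum_{l\le i}Y_l(t).
\]
Property (F) holds for $V_i$ with respect to the jobs of $\tau_0,\dots,\tau_i$. We call a number $q$ \emph{relevant} for $\tau_i$ if $-2P_m\le u_{i,q}\le0$.

\begin{lem}\label{lem:core}
Consider a schedule in either setting, without a deadline miss of $\tau_*$ up to time $0$.
\begin{enumerate}
\item[(a)] Let $\Psi$ be false. If each core job with a relevant number $q$ is released by $u_{i,q}+\eps$, then $V_m(0)<-\kappa-\eps$.
\item[(b)] Let $\Psi$ be true. Suppose that job $q$ of each core task $\tau_i$ is released at $u_{i,q}$ for all relevant $q$, that no other job is released before $0$, and that the schedule is lazy before $0$. Then $V_m(0)=-\kappa$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $I_i=[-\sum_{l=i+1}^mP_l,0]$. We use induction on $i$, starting from $V_{-1}=H_{-1}$. For $t\in I_i$, take $q$ and $u$ as in~\eqref{eq:H}. Then $t,u\in I_{i-1}$, and $q$ is relevant.

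(a) We show $V_i(t)\le H_i(t)+3(i+1)\eps$. If $q<\nu_i$, or if job $q$ finishes before $t$, then $Y_i(t)\ge q+1$. Thus $V_i(t)\le V_{i-1}(t)-1-q$.

Otherwise, Lemma~\ref{lem:regular} shows that all earlier jobs of $\tau_i$ finish by $u+\eps-T_i+P_i/4<u$. So $Y_i(t)\ge Y_i(u)\ge q$, and job $q$ is current throughout $[u+\eps,t)$. If none of $\tau_0,\dots,\tau_i$ executes at a time in this interval, then job $q$ is suspended or $\tau_*$ executes. By (F),
\[
V_i(t)\le V_i(u)+S_i+3\eps\le V_{i-1}(u)+S_i+3\eps-q.
\]
In both cases we also have $V_i(t)\le V_{i-1}(t)-q$. Comparing with~\eqref{eq:H} completes the induction. The claim follows from Lemma~\ref{lem:game} and $(3m+4)\eps<1/M$.

(b) Job $q$ becomes current at $u$. By Lemma~\ref{lem:regular}, the jobs that take precedence over it while it is active are those of $\tau_0,\dots,\tau_{i-1}$. Laziness gives
\[
Y_i(t)=q+\min\{1,(V_{i-1}(t)-V_{i-1}(u)-S_i)^+\}.
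\]
So $V_i$ satisfies~\eqref{eq:H} on $I_i$, and Lemma~\ref{lem:game} applies.
\end{proof}

\subsection{Hardness under EDF}

\begin{proof}[Proof of Theorem~\ref{thm:hard} for EDF]
Let $D=2P_m^2/\eps$ and
\[
\mu_i=\lceil(D+\Delta_i)/P_i\rceil,\qquad T_i=(D+\Delta_i)/\mu_i.
\]
Then $0\le P_i-T_i\le P_i^2/D$. The task $\tau_*$ has $C_*=\eps$, $D_*=T_*=D$ and $S_*=D-\sum_i\mu_i+\kappa>0$. The total utilization is below $1/100$.

Suppose that all core jobs with numbers $q\ge\mu_i$ are released after time $0$. Then the jobs with smaller numbers have at most
\begin{equation}\label{eq:left}
\textstyle\sum_i(\mu_i-Y_i(0))=\sum_i\mu_i+V_m(0)
\end{equation}
units of work left at time $0$. In a lazy schedule this is exact.

\textbf{Case 1: $\Psi$ is true.} Release job $q$ of $\tau_i$ at $u_{i,q}$ for relevant $q$, and at $qT_i-\Delta_i>0$ for $1\le q<\mu_i$. All these jobs have deadlines at most $D$. Complete the list by a job $J_N$ of $\tau_*$ that is released at $0$ and loses all ties. In the lazy schedule, $\theta_N=S_*+F_{N-1}(0)$. By Lemma~\ref{lem:core}(b) and~\eqref{eq:left},
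\[
\theta_N+\sum_{h\le N}c_h=S_*+\eps+\sum_i\mu_i-\kappa=D+\eps.
\]
By Corollary~\ref{cor:edf}, a deadline is missed.

\textbf{Case 2: $\Psi$ is false.} By Lemma~\ref{lem:regular}, it suffices to exclude a miss of $\tau_*$. Let $J$ be its first job that misses, and shift time so that $J$ is released at $0$. Number the jobs of $\tau_i$ so that the first one with lower priority than $J$ has number $\mu_i$. That job is released no earlier than $D-T_i>0$.

Job $\mu_i-1$, if it exists, has its deadline at or before $D$. So each job $q<\mu_i$ is released by $D-(\mu_i-q)T_i=qT_i-\Delta_i$. A relevant $q$ satisfies $-2P_m/P_i\le q\le0$, and hence
\[
qT_i-\Delta_i\le u_{i,q}+2P_mP_i/D\le u_{i,q}+\eps.
\]
Lemma~\ref{lem:core}(a) applies. The job $J$ is current from time $0$. By~\eqref{eq:left}, it finishes by $S_*+\eps+\sum_i\mu_i+V_m(0)<D$, a contradiction.
\end{proof}

\subsection{Hardness under RM}

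Under EDF, the common deadline $D$ forced the releases to be close to nominal or earlier. Under RM, we enforce this with additional tasks.

\emph{The root task.} Let $T_i=P_i$ for the core tasks, and let $L=MP_m$. Let $z$ be the last nominal release of $\tau_0$ at or before $P_m-\sum_{l=1}^m\Delta_l$, so that $P_m/2<z<P_m$. For $i\le m$, let $\mu_i$ now be the least $q$ with $u_{i,q}\ge z$. We add a \emph{root task} $\tau_{m+1}$ with WCET $1$, period $P_{m+1}=4L$ and suspension bound
\[
S_{m+1}=z-\textstyle\sum_{i\le m}\mu_i+\kappa\in(0,z].
\]
Its nominal releases are $u_{m+1,q}=4Lq$, and we set $\mu_{m+1}=0$. Its jobs finish within $P_{m+1}/4=L$, because $1+z+\sum_{i\le m}(L/P_i+2)<L$. We have
\begin{equation}\label{eq:near}
u_{0,\mu_0}=z,\qquad u_{i,\mu_i}\le z+P_i/50\quad(1\le i\le m+1).
\end{equation}
Indeed, for $1\le i\le m$, the time $P_m-\sum_{l=i}^m\Delta_l$ is a nominal release of $\tau_i$ in $[z,z+2\Delta_i]$.

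\emph{Checkpoints.} The \emph{checkpoint} of $\tau_i$ is $9L-\Delta_i$ for $i\le m$, and $8L$ for $i=m+1$. It is a nominal release of $\tau_i$. Let $t_0<\dots<t_{m+1}$ be the sorted checkpoints. Let $n_i(t)$ be the number of $q\ge\mu_i$ with $u_{i,q}<t$, and let
\[
\Phi(t)=t-z-\textstyle\sum_{i=0}^{m+1}n_i(t).
\]

\begin{lem}\label{lem:check}
Let $t_s$ be the checkpoint of $\tau_i$.
\begin{enumerate}
\item[(a)] For $l\ne i$, the task $\tau_l$ has no nominal release in $[t_s,t_s+P_l/2]$ if $l\ge1$, and none in $[t_s,t_s+1]$ if $l=0$.
\item[(b)] $\Phi(t)\le\Phi(t_s)$ for all $t\le t_s+1$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $1\le l\le m$. Modulo $P_l$, the checkpoint is $0$ if $i>l$, and it is $-\Delta_i$ if $i<l$. In both cases it follows a nominal release of $\tau_l$ at a distance in $(0,\Delta_l]$. For $l=m+1$, we use $8L<t_s<9L$. For $l=0$, note that $t_s$ is congruent to $0$ or $-a_i$ modulo $M$, hence not to $-b$, and that all nominal releases are even.

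(b) For $t>t_s$, the release at $t_s$ is counted in $\Phi(t)$, which gives the claim. Now let $t\le t_s$. For $1\le l<l'\le m+1$, the nominal releases of $\tau_{l'}$ are multiples of $P_l$, and those of $\tau_l$ are not. So at most two nominal releases coincide. They are all even, as is $t_s$. Hence $[t,t_s)$ contains at most $t_s-t$ of them.
\end{proof}

\emph{Guards.} We add non-suspending \emph{guards} $\gamma_0,\dots,\gamma_{m+1}$, where $\gamma_s$ has the period $t_s+1-z>7L$. For $s\le m$, its WCET is $\Phi(t_{s+1})-\Phi(t_s)\ge0$, and it is left out if this value is zero. These WCETs sum to less than $L$. The WCET of $\gamma_{m+1}$ is chosen so that the WCETs of all guards sum to $\Phi(t_0)+\eps$. It is positive, as $\Phi(t_0)>7L$.

All deadlines are implicit, and the RM order is $\tau_0,\dots,\tau_{m+1},\gamma_0,\dots,\gamma_{m+1}$. By induction on $s\le m$, each job of $\gamma_s$ finishes within $4L$. Indeed, in such a window $\gamma_0,\dots,\gamma_s$ execute for at most $2L$, and $\tau_0,\dots,\tau_{m+1}$ execute for less than $L$. So only $\gamma_{m+1}$ can miss a deadline. By the choice of the WCETs, the guards have the following property.
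\begin{itemize}
\item[(G)] Let all guards release periodically from $z$ on. Let $z<t\le t_{m+1}+1$, and let $s$ be least with $t\le t_s+1$. Then the guard work released before $t$ is $\Phi(t_s)+\eps$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:hard} for RM]
\textbf{Case 1: $\Psi$ is true.} Release the core jobs at all nominal releases from $-2P_m$ on, the root jobs at those from $0$ on, and the guards as in (G). Consider the schedule switched at $z$.

Let $\beta\ge0$ be the work left at $z$ of the core jobs released before $z$. Then $V_m(z)=z-\sum_{i\le m}\mu_i+\beta$. By Lemma~\ref{lem:core}(b), the core tasks leave $V_m(z)-V_m(0)=S_{m+1}+\beta$ time units of $[0,z)$ unused. So the root executes for at most $\beta$ before $z$.

Apply Lemma~\ref{lem:busy} to the first job of $\gamma_{m+1}$. For $t$ and $s$ as in (G), Lemma~\ref{lem:check}(b) gives
\[
\Omega(t)\ge\textstyle\sum_in_i(t)+\Phi(t_s)+\eps>t-z.
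\]
So this job misses its deadline $t_{m+1}+1$.

\textbf{Case 2: $\Psi$ is false.} Suppose that $J$ is the first job of $\gamma_{m+1}$ to miss its deadline in some schedule. The other jobs of this guard do not affect $J$, and we delete them. By Theorem~\ref{thm:jobs}, $J$ also misses its deadline in its critical schedule, which we consider from now on.

The processor is busy while $J$ is active. Shift time so that the maximal busy interval containing this period starts at $z$. The schedule is lazy before $z$, and the processor is idle immediately before $z$. Therefore no job that is unfinished at $z$ has executed before $z$. Moreover, such jobs of non-suspending tasks are released at or after $z$. Number the jobs of each $\tau_i$, $i\le m+1$, so that the first one unfinished at $z$ has number $\mu_i$. Then
\begin{equation}\label{eq:Vz}
V_m(z)=z-\textstyle\sum_{i\le m}\mu_i.
\end{equation}

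Fix $i\le m+1$, let $t_s$ be the checkpoint of $\tau_i$, and put $t=t_s+\eps$. Call a job of $\tau_0,\dots,\tau_{m+1}$ \emph{counted} if it is unfinished at $z$ and released before $t$. The deadline of $J$ is at least $t_{m+1}+1$. So the processor is busy throughout $[z,t)$, and $J$ has work left at $t$. By (G), the work of $J$ and of the other guard jobs released in $[z,t)$ is at most $\Phi(t_s)+\eps$. Hence the number of counted jobs exceeds
\[
t-z-\Phi(t_s)-\eps=\textstyle\sum_ln_l(t_s).
\]

For $l\ge1$, job $\mu_l$ of $\tau_l$ is released after $z-P_l/4$, since it is unfinished at $z$. By~\eqref{eq:near}, each job $q\ge\mu_l$ is thus released after $u_{l,q}-P_l/3$. For $l=0$, each job $q\ge\mu_0$ is released at or after $u_{0,q}$. By Lemma~\ref{lem:check}(a), each $\tau_l$ with $l\ne i$ has at most $n_l(t_s)$ counted jobs. So $\tau_i$ has more than $n_i(t_s)$. This means that its job with nominal release $t_s$ is released before $t_s+\eps$. Every earlier job $q$ of $\tau_i$ is then released before $u_{i,q}+\eps$.

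This holds for all $i\le m+1$. For the core tasks, Lemma~\ref{lem:core}(a) gives $V_m(0)<-\kappa-\eps$. For the root, it shows that job $0$ is current throughout $[\eps,z)$. This job does not execute before $z$, so it is suspended whenever no core job executes in $[\eps,z)$. By (F), $V_m(z)-V_m(0)\le S_{m+1}+\eps$. With~\eqref{eq:Vz} we obtain $V_m(0)\ge-\kappa-\eps$, a contradiction.
\end{proof}

\section{Conclusion}

We have given an exact uniprocessor test for EL scheduling of dynamic self-suspending sporadic tasks with arbitrary deadlines and rational parameters. It is based on a simple worst case: all jobs use up their suspension before they execute, until the job under analysis is about to execute, and from then on no job suspends. For given release times, this leads to an analysis that is quadratic in the number of jobs.

For sporadic releases, the problem is PSPACE-complete under EDF and RM. Unless $\mathrm{NP}=\mathrm{PSPACE}$, no test that asks for polynomially many efficiently checkable window lengths, as in~\eqref{eq:old}, can therefore be exact. Sufficient tests remain the tool for large task sets, and we have not evaluated Algorithm~\ref{alg} experimentally. Our reductions use large numbers, so they leave open whether implicit-deadline task sets of unbounded size admit a pseudo-polynomial exact test.

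\begin{thebibliography}{99}
\small

\bibitem{ABN22} F.~Aromolo, A.~Biondi, and G.~Nelissen. Response-time analysis for self-suspending tasks under EDF scheduling. In \emph{ECRTS}, 2022.

\bibitem{BC07} T.~P. Baker and M.~Cirinei. Brute-force determination of multiprocessor schedulability for sets of sporadic hard-deadline tasks. In \emph{OPODIS}, 2007.

\bibitem{BM12} V.~Bonifaci and A.~Marchetti-Spaccamela. Feasibility analysis of sporadic real-time multiprocessor task systems. \emph{Algorithmica}, 63(4), 2012.

\bibitem{CNB18} F.~Cerqueira, G.~Nelissen, and B.~B. Brandenburg. On strong and weak sustainability, with an application to self-suspending real-time tasks. In \emph{ECRTS}, 2018.

\bibitem{Chen16} J.-J. Chen. Computational complexity and speedup factors analyses for self-suspending tasks. In \emph{RTSS}, 2016.

\bibitem{CNH16} J.-J. Chen, G.~Nelissen, and W.-H. Huang. A unifying response time analysis framework for dynamic self-suspending tasks. In \emph{ECRTS}, 2016.

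\bibitem{review} J.-J. Chen et al. Many suspensions, many problems: a review of self-suspending tasks in real-time systems. \emph{Real-Time Systems}, 55(1):144--207, 2019.

\bibitem{EY15} P.~Ekberg and W.~Yi. Uniprocessor feasibility of sporadic tasks with constrained deadlines is strongly coNP-complete. In \emph{ECRTS}, 2015.

\bibitem{EY17} P.~Ekberg and W.~Yi. Fixed-priority schedulability of sporadic tasks on uniprocessors is NP-hard. In \emph{RTSS}, 2017.

\bibitem{FJ15} J.~Fearnley and M.~Jurdzi\'nski. Reachability in two-clock timed automata is PSPACE-complete. \emph{Information and Computation}, 243, 2015.

\bibitem{Frichert26} M.~Frichert, M.~G\"unzel, M.~Sudvarg, and J.-J. Chen. Comments paper: Counterexample for schedulability analysis for self-suspending tasks under EDF-Like scheduling. arXiv:2610.26274, 2026.

\bibitem{GABC25} M.~G\"unzel, F.~Aromolo, A.~Biondi, and J.-J. Chen. Requirement-based analysis of self-suspending tasks under EDF. In \emph{RTSS}, 2025.

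\bibitem{GC20} M.~G\"unzel and J.-J. Chen. Correspondence article: Counterexample for suspension-aware schedulability analysis of EDF scheduling. \emph{Real-Time Systems}, 56(4):490--493, 2020.

\bibitem{EL21} M.~G\"unzel, K.-H. Chen, and J.-J. Chen. EDF-Like scheduling for self-suspending real-time tasks. arXiv:2111.09725, 2021.

\bibitem{harmonic} M.~G\"unzel, M.~Sudvarg, M.~Deppert, A.~Li, N.~Zhang, and J.-J. Chen. Optimal priority assignment for synchronous harmonic tasks with dynamic self-suspension. In \emph{RTAS}, 2025.

\bibitem{GUC21} M.~G\"unzel, N.~Ueter, and J.-J. Chen. Suspension-aware fixed-priority schedulability test with arbitrary deadlines and arrival curves. In \emph{RTSS}, 2021.

\bibitem{GBC20} M.~G\"unzel, G.~von~der Br\"uggen, and J.-J. Chen. Suspension-aware earliest-deadline-first scheduling analysis. \emph{IEEE Trans. CAD}, 39(11), 2020.

\bibitem{GBC24} M.~G\"unzel, G.~von~der Br\"uggen, and J.-J. Chen. Tighter worst-case response time bounds for jitter-based self-suspension analysis. In \emph{ECRTS}, 2024.

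\bibitem{EL22} M.~G\"unzel, G.~von~der Br\"uggen, K.-H. Chen, and J.-J. Chen. EDF-Like scheduling for self-suspending real-time tasks. In \emph{RTSS}, 2022.

\bibitem{HMP92} T.~A. Henzinger, Z.~Manna, and A.~Pnueli. What good are digital clocks? In \emph{ICALP}, 1992.

\bibitem{JP86} M.~Joseph and P.~Pandya. Finding response times in a real-time system. \emph{The Computer Journal}, 29(5), 1986.

\bibitem{LL73} C.~L. Liu and J.~W. Layland. Scheduling algorithms for multiprogramming in a hard-real-time environment. \emph{J. ACM}, 20(1), 1973.

\bibitem{MEY16} M.~Mohaqeqi, P.~Ekberg, and W.~Yi. On fixed-priority schedulability analysis of sporadic tasks with self-suspension. In \emph{RTNS}, 2016.

\bibitem{Sav70} W.~J. Savitch. Relationships between nondeterministic and deterministic tape complexities. \emph{J. Comput. Syst. Sci.}, 4(2), 1970.

\bibitem{Tra06} S.~Travers. The complexity of membership problems for circuits over sets of integers. \emph{Theoretical Computer Science}, 369, 2006.

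\bibitem{Wang25} Y.~Wang, B.~Lv, Q.~Zhou, J.~Li, and T.~Tan. Schedulability analysis for self-suspending tasks under EDF-Like scheduling. \emph{IEEE Trans. Computers}, 74(7):2364--2375, 2025.

\end{thebibliography}
\end{document}
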